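\documentclass[10pt,a4paper,twoside,notitlepage]{article}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ve}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\n}{\noindent}
\newcommand{\vatt}{\mathbb{E}}
\newcommand{\Div}{\mathrm{div}\,}
\newcommand{\Tr}{\mathrm{tr}\,}
\newcommand{\D}{\mathrm{D}}
\newcommand{\bm}{\overline m}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cI}{\mathcal I}
\newcommand{\cK}{\mathcal K}
\newcommand{\cS}{\mathcal S}

\begin{document}

\title{$N$-person and Mean-Field Games with Linear Local Coupling:
Critical Scales for Vanishing Noise and Cheap Control}
\author{Claude}
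\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider stationary $N$-person differential games in $\R^d$ with discounted or ergodic cost. Each player steers a linear diffusion, with symmetric drift matrix and scalar noise $k$, by a feedback of his own state. He pays a quadratic control cost of weight $r$, a confining cost, and a multiple of the average invariant density of his opponents. Equilibria are understood as classical solutions of the associated Hamilton-Jacobi-Bellman and Kolmogorov-Fokker-Planck system.

The joint limit $N\to\infty$, $k^2r\to0$ is governed by $\theta=\lim 2k^2rN^{2/d}$. For the equilibria that minimize the potential of the game, the population density converges to the mean field one if and only if $\theta\geq\theta_c$. The threshold $\theta_c$ is infinite for $d=1$, is positive and finite for $d\geq2$, and for $d=2$ is given by the best Gagliardo--Nirenberg constant. If $\theta=\infty$ or $\theta>2\theta_c$, convergence holds for all equilibria. If $0<\theta<\theta_c$, the limit points of minimizing equilibria solve a mean field game with a different coupling. If $\theta=0$ and the confinement is quadratic, their rescaled profile is determined by optimal spectral partitions. Finally, when $k^2r$ tends to zero fast enough, no sequence of stable equilibria converges to the mean field density.\\

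\n{\bf Key words:} Nash equilibria, mean field games, local coupling, singular limits, segregation.\\

\n{\bf AMS subject classifications:} 49N70, 49N80, 91A23, 35B25, 35Q55
\end{abstract}

\section{Introduction}\label{sec:intro}

\n We study a game among $N\geq2$ players whose states solve
\begin{equation}\label{eq:sde}
dX^i_t=\big(AX^i_t-\alpha^i(X^i_t)\big)dt+\sqrt{2k}\,dW^i_t\,,\qquad X^i_0=x^i\in\R^d\,,\qquad i=1,\ldots,N\,,
\end{equation}
with independent Brownian motions $W^i$. Player $i$ chooses a feedback $\alpha^i$ for which $X^i$ has an invariant density $m^i$, and minimizes
\begin{equation}\label{eq:cost}
J^i:=\vatt\int_0^{\infty}e^{-\ell t}\Big(\frac r2|\alpha^i|^2+V+\gamma\rho^i\Big)(X^i_t)\,dt\,,
\qquad \rho^i:=\frac1{N-1}\sum_{j\neq i}m^j\,.
\end{equation}
When $\ell=0$, the integral is replaced by the lower limit of the time averages. The term $\gamma\rho^i$ is the contact cost $\frac{\gamma}{N-1}\sum_{j\neq i}\delta(x^i-x^j)$, averaged with respect to the invariant measures of the opponents. It is the simplest model of aversion to crowds. We set
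\begin{equation}\label{eq:par}
\ve:=k\sqrt{2r}\,,\qquad T:=\ell kr\,,\qquad U(x):=V(x)+\frac r2\,x^T(A^2-\ell A)x\,,
\end{equation}
and we assume the following throughout.
\begin{description}
\item{\bf (H1)} The matrix $A$ is symmetric, $\gamma>0$, and $V\in C^\infty(\R^d)$ has bounded second derivatives.
\item{\bf (H2)} The parameters $(\ell,k,r)$ vary in a bounded set $\mathcal P\subset[0,\infty)\times(0,\infty)^2$, and there is $a>0$ such that $U(x)\geq a|x|^2$ for all parameters in $\mathcal P$.
\end{description}
Adding a constant to $V$ does not change the game. Hence {\bf (H2)} covers $V(x)=(x-H)^TQ(x-H)$ with $Q$ positive definite and $\ell$ small.

Nash equilibria are obtained from the system of Hamilton--Jacobi--Bellman (HJB) and Kolmogorov--Fokker--Planck (KFP) equations
\begin{equation}\label{eq:nash}
\left\{
\begin{array}{l}
-k\Delta v^i+\dfrac1{2r}|\nabla v^i|^2-(\nabla v^i)^TAx+\ell v^i+\lambda^i=V+\gamma\rho^i\\[2mm]
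-k\Delta m^i-\Div\Big(m^i\Big(\dfrac{\nabla v^i}r-Ax\Big)\Big)=0\\[2mm]
m^i>0\,,\qquad\int m^i=1\,,\qquad\int v^im^i=0
\end{array}
\right.\qquad i=1,\ldots,N\,.
\end{equation}
With this normalization, $\lambda^i$ is the stationary cost per unit time of player $i$. For $\ell>0$ his value function is $v^i+\lambda^i/\ell$. The mean field system consists of one such pair of equations, with $m$ in place of $\rho^i$. It has a unique solution. As $\ve\to0$ and $U\to U_\infty$, its density tends to
\begin{equation}\label{eq:mstar}
m_*:=\frac1\gamma\,(\mu_*-U_\infty)_+\,,\qquad\mbox{where $\mu_*$ is fixed by }\int m_*=1\,.
\end{equation}

Priuli~\cite{Priuli}, following Bardi~\cite{Bardi} and Bardi--Priuli~\cite{BP}, considered these games with a quadratic interaction in place of $\gamma\rho^i$. For quadratic--Gaussian solutions, he proved that the limit $N\to\infty$ commutes with vanishing discount. For the ergodic cost he proved the same for vanishing noise and for cheap control. Results of this kind justify the use of a singular mean field model for a finite population in which noise or control cost is small. We ask when such a justification is available for a local coupling, and what replaces the mean field model when it is not.

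The answer depends on
$$
\theta:=\lim\ \ve^2N^{2/d}\in[0,\infty]\,,
$$
so the critical scales are $k\asymp N^{-1/d}$ for vanishing noise and $r\asymp N^{-2/d}$ for cheap control. Let $\bm:=\frac1N\sum_im^i$ be the population density. The solutions of~\eqref{eq:nash} are the critical points of a potential, and we call its minimizers \emph{ground equilibria}. We find a threshold $\theta_c\in(0,\infty]$ with the following properties.
\begin{itemize}
\item For ground equilibria, $\bm$ converges to $m_*$ if and only if $\theta\geq\theta_c$. One has $\theta_c=\infty$ exactly when $d=1$. In the plane the condition reads
$$
\lim\ 2k^2rN\ \geq\ \gamma\,\|Z\|_{L^2}^{-2}\,,
$$
where $Z$ is the positive radial $H^1$ solution of $-\Delta Z+Z=Z^3$.
\item If $\theta=\infty$ or $\theta>2\theta_c$, the population density and the mean cost converge to the mean field ones for \emph{all} solutions of~\eqref{eq:nash}.
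\item If $0<\theta<\theta_c$, the limit points of ground equilibria solve the singular mean field problem with $\gamma m$ replaced by another coupling $g(m)$, which we identify.
\item If $\theta=0$, ground equilibria concentrate at the minima of $U_\infty$. For quadratic $V$ we compute their rescaled profile, which does not depend on $\gamma$.
\end{itemize}
The failure is not an effect of selecting global minimizers. If $N(\ve^{\min\{d,2\}}+T)\to0$, then no sequence of equilibria at which the potential has nonnegative second variation converges to $m_*$. Some selection is needed in any negative statement, because $N$ copies of the mean field solution always solve~\eqref{eq:nash}.

The mechanism is that a player does not pay for meeting himself. Since $\rho^i\approx\bm-m^i/N$, he feels the mean field together with a self--attraction of strength $\gamma/N$. When $\ve$ is small this attraction confines him to a territory of his own, although the coupling of the mean field game is strictly monotone.

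For fixed noise and smoothing couplings, the derivation of stationary mean field games from systems like~\eqref{eq:nash} is due to Lasry and Lions~\cite{LL1,LL3}; see also~\cite{Feleqi,ABC}. Lasry and Lions obtain local couplings by a further limit, and they point out the reduction to Hartree equations which we use below. Other information structures are treated in~\cite{Card,CR,TZ}. The work closest to ours is by Cirant and Verzini~\cite{CV}, who proved segregation under vanishing noise in a system with two components. We return to this comparison in section~\ref{sec:compare}.

Section~\ref{sec:prelim} introduces the variational form of the game and a packing problem. Section~\ref{sec:fixed} deals with the mean field limit for fixed parameters, and section~\ref{sec:singular} states the main results. Their proofs are in section~\ref{sec:proofs}. Section~\ref{sec:conclusion} treats nonlinear couplings and lists what remains open.

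\section{Notations and preliminaries}\label{sec:prelim}

Integrals are over $\R^d$ unless otherwise stated, and $\psi_i:=\sqrt{m^i}$. The symbol $\rightharpoonup$ denotes weak convergence of probability measures. Unless otherwise stated, constants $C$ do not depend on $N$, on the equilibrium, or on the parameters in $\mathcal P$. Note that $T\leq C\ve\leq C$.

\subsection{Admissible strategies and Nash equilibria}

\begin{defn}
A feedback $\alpha^i$ is \emph{admissible} if it is locally Lipschitz, has at most linear growth, and $\sup_t\vatt|X^i_t|^2<\infty$ for every initial state. Then $X^i$ has a unique invariant probability measure, and this measure has a continuous density. A vector of admissible feedbacks is a \emph{Nash equilibrium} if no player can lower his cost by changing only his own feedback.
\end{defn}

\begin{defn}
An \emph{equilibrium} is a smooth solution of~\eqref{eq:nash} such that each $\nabla v^i$ has at most linear growth and each $m^i$ has finite second moment. Solutions of the mean field system are understood in the same class.
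\end{defn}

\subsection{The potential of the game}

Let $\cD$ be the set of probability densities $m$ with $\sqrt m\in H^1(\R^d)$ and finite second moment. On $\cD$ we define
$$
\cC_0(m):=\int\ve^2|\nabla\sqrt m|^2+Um\,,\qquad\qquad\cC(m):=\cC_0(m)+T\int m\log m\,.
$$

\begin{prop}\label{prop:static}
The following are equivalent.
\begin{description}
\item{\it (i)} $m^1,\ldots,m^N$ are the densities of an equilibrium.
\item{\it (ii)} Each $m^i$ belongs to $\cD$ and minimizes $m\mapsto\cC(m)+\gamma\int\rho^im$ on $\cD$.
\item{\it (iii)} Each $m^i$ belongs to $\cD$, $\rho^i\psi_i\in L^1_{loc}$, and for some $\mu_i\in\R$
\begin{equation}\label{eq:EL}
-\ve^2\Delta\psi_i+\big(U+\gamma\rho^i+T\log m^i\big)\psi_i=\mu_i\psi_i
\end{equation}
in the sense of distributions.
\end{description}
In this case $\mu_i$ is the minimal value in {\it (ii)}, the feedbacks $\nabla v^i/r$ form a Nash equilibrium for all initial states, and
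\begin{equation}\label{eq:lambda}
\lambda^i=\int\ve^2|\nabla\psi_i|^2+\Big(V+\frac r2|Ax|^2+\gamma\rho^i\Big)m^i\ +\ kr\,\Tr A\,.
\end{equation}
\end{prop}

\n Thus the discount acts as a temperature. The game in {\it (ii)} has a potential in the sense of~\cite{MS}, namely $N\cE$ with
$$
\cE:=\frac1N\sum_i\cC(m^i)+\gamma\cI\,,\qquad\qquad\cI:=\frac1{2N(N-1)}\sum_{i\neq j}\int m^im^j\,.
$$
We also write $\cK:=\frac{\ve^2}N\sum_i\int|\nabla\psi_i|^2$ and $\cE_0:=\cK+\gamma\cI+\int U\bm$. A \emph{variation} is a vector $\chi=(\chi_i)$ of smooth functions with compactly supported gradients and with $\int\chi_im^i=0$. The second derivative of $N\cE$ along $\big((1+s\chi_i)m^i\big)_i$ at $s=0$ is
\begin{equation}\label{eq:second}
\cS(\chi):=\sum_i\int\Big(\frac{\ve^2}2|\nabla\chi_i|^2+T\chi_i^2\Big)m^i+\frac\gamma{N-1}\sum_{i\neq j}\int\chi_i\chi_j\,m^im^j\,.
\end{equation}

\begin{defn}
A \emph{ground equilibrium} is a minimizer of $\cE$ on $\cD^N$. An equilibrium is \emph{stable} if $\cS(\chi)\geq0$ for all variations $\chi$.
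\end{defn}

\n By Proposition~\ref{prop:static}, a ground equilibrium is an equilibrium, and it is stable.

\begin{prop}\label{prop:bounds}
Ground equilibria exist. For all $m\in\cD$,
\begin{equation}\label{eq:entropy}
|\cC(m)-\cC_0(m)|\leq C\ve\,\big[\log(2+1/\ve)+\log(1+\cC_0(m))\big]\,.
\end{equation}
For every equilibrium, with $\sigma_i:=\ve^2|\nabla\psi_i|^2+\gamma\rho^im^i$,
\begin{equation}\label{eq:apriori}
|\mu_i|+\int\sigma_i+\int|x|^2m^i\leq C\,,\qquad\qquad\|m^i\|_\infty\leq C\ve^{-d}\,.
\end{equation}
Moreover, if $0\leq\zeta\leq1$ is smooth with compactly supported gradient, then
\begin{equation}\label{eq:local}
\int\zeta\sigma_i\leq\int\zeta(\mu_i-U)m^i+CT+\ve^2\|\Delta\zeta\|_\infty\,.
\end{equation}
\end{prop}

\subsection{A packing problem}

A \emph{$b$--cluster} is a finite family $u=(u_p)$ of nonnegative functions in $H^1(\R^d)$ with $\int u_p^2\leq b$ for each $p$. We set
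$$
M(u):=\sum_p\int u_p^2\,,\qquad K(u):=\sum_p\int|\nabla u_p|^2\,,\qquad I(u):=\frac12\sum_{p\neq q}\int u_p^2u_q^2\,.
$$
We say that $u$ has \emph{side} $L$ and \emph{density} $s$ if it is supported in a cube of side $L$ and $M(u)=sL^d$. For $\tau>0$ let
\begin{equation}\label{eq:h}
h(\tau):=\inf\Big\{\frac{\tau K(u)+I(u)}{L^d}~;~L>0,\ u\mbox{ is a $1$--cluster of side $L$ and density $1$}\Big\}\,.
\end{equation}
This function depends only on $d$. For $\theta,\gamma\in(0,\infty)$ define
\begin{equation}\label{eq:e}
e_{\theta,\gamma}(s):=\gamma s^2\,h\big(\theta s^{2/d-1}/\gamma\big)\quad\mbox{for }s>0\,,\qquad e_{\theta,\gamma}(0):=0\,.
\end{equation}
We also need the constant of the optimal spectral partition problem,
$$
\kappa_d:=\inf_{n\geq1}\ n^{-1-2/d}\inf\Big\{\sum_{p=1}^n\int|\nabla u_p|^2~;~u_p\in H^1_0((0,1)^d),\ \int u_p^2=1,\ u_pu_q=0\mbox{ for }p\neq q\Big\}.
$$
One has $\kappa_1=\pi^2$. Caffarelli and Lin~\cite{CL} conjectured that $\kappa_2$ is the first Dirichlet eigenvalue of the regular hexagon of unit area. We do not use its value.

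We recall the Gagliardo--Nirenberg inequality
\begin{equation}\label{eq:GN}
\int|u|^{2+4/d}\leq G_d\Big(\int u^2\Big)^{2/d}\int|\nabla u|^2\,.
\end{equation}
For $d=2$ the best constant is $G_2=2\|Z\|_{L^2}^{-2}$, with $Z$ as in the introduction~\cite{Weinstein,Kwong}.

\begin{prop}\label{prop:h}
The following facts hold.
\begin{description}
\item{\it (i)} The function $h$ is concave and nondecreasing, and tends to $1/2$ at infinity. Moreover $h(1)>0$ and $h(1)\min\{1,\tau\}\leq h(\tau)\leq\min\{1/2,\kappa_d\tau\}$.
\item{\it (ii)} Let $\tau_d:=\inf\{\tau~;~h(\tau)=1/2\}$. Then $\tau_1=\infty$, $\tau_2=\|Z\|_{L^2}^{-2}$, and $0<\tau_d\leq G_d$ for $d\geq3$.
\item{\it (iii)} The function $e_{\theta,\gamma}$ is convex, superlinear and $C^1$ on $[0,\infty)$, with $e_{\theta,\gamma}'(0)=0$. It is nondecreasing in $s$, $\theta$ and $\gamma$.
\item{\it (iv)} $h(\tau)/\tau\to\kappa_d$ as $\tau\to0$. Hence $e_{\theta,\gamma}(s)$ increases to $e_{\theta,\infty}(s):=\kappa_d\theta s^{1+2/d}$ as $\gamma\to\infty$.
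\end{description}
\end{prop}

\section{Discounted and ergodic problems}\label{sec:fixed}

For fixed parameters, the mean field limit holds for all equilibria, without any regularization of the coupling.

\begin{thm}\label{thm:fixed}
Assume {\bf (H1)}--{\bf (H2)}. The mean field system has a unique solution, whose density we denote by $m_{\ell,k,r}$. For every $N$, the vector $(m_{\ell,k,r},\ldots,m_{\ell,k,r})$ gives an equilibrium, called the \emph{symmetric} one. Every equilibrium satisfies
\begin{equation}\label{eq:rate}
\|\bm-m_{\ell,k,r}\|^2_{L^2}\leq\frac C{N\ve^d}\,.
\end{equation}
\end{thm}

\n The constant does not depend on $\ell$, so this convergence is uniform as the discount vanishes. We will see that the dependence on $k$ and $r$ cannot be removed.

\section{Singular limits}\label{sec:singular}

A \emph{singular sequence} is a sequence of games, with fixed $A,V,\gamma$, along which $(\ell,k,r)\in\mathcal P$ converges and
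$$
N\to\infty\,,\qquad\qquad\ve\to0\,,\qquad\qquad\ve^2N^{2/d}\to\theta\in[0,\infty]\,.
$$
This includes vanishing noise, cheap control, and their combinations with each other and with vanishing discount. We omit the index of the sequence. We denote by $r_\infty$ and $U_\infty$ the limits of $r$ and $U$, and we define $m_*$ by~\eqref{eq:mstar}. We set
$$
\lambda_*:=\int\Big(V+\frac{r_\infty}2|Ax|^2+\gamma m_*\Big)m_*\,,\qquad\qquad
\theta_c:=\gamma\,\tau_d\,\|m_*\|_\infty^{1-2/d}\,.
$$
Thus $\theta_c=\infty$ if $d=1$, and $\theta_c=\gamma\|Z\|^{-2}_{L^2}$ if $d=2$. By~\eqref{eq:apriori}, the densities $\bm$ of any sequence of equilibria are tight.

We begin with the range in which the mean field model describes all equilibria.

\begin{thm}\label{thm:all}
Assume {\bf (H1)}--{\bf (H2)}, and consider a singular sequence with $\theta=\infty$ or $\theta>2\theta_c$. Then, for every choice of equilibria,
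$$
\bm\to m_*\quad\mbox{in }L^2(\R^d)\,,\qquad\qquad\frac1N\sum_i\lambda^i\to\lambda_*\,.
$$
\end{thm}

\n Applied to symmetric equilibria with $N$ growing fast enough, this shows that $(m_*,\lambda_*)$ is the singular limit of the mean field solutions. The next result gives the exact threshold for ground equilibria and describes their limits below it.

\begin{thm}\label{thm:ground}
Assume {\bf (H1)}--{\bf (H2)}, and consider ground equilibria along a singular sequence.
\begin{description}
\item{\it (a)}~{\bf [Threshold]} If $\theta\geq\theta_c$, then $\bm\rightharpoonup m_*$. If $\theta<\theta_c$, no subsequence of $\bm$ converges weakly to $m_*$.
\item{\it (b)}~{\bf [Effective coupling]} If $0<\theta<\infty$, every weak limit point $m$ of $\bm$ is a density and minimizes
$$
\cF_{\theta,\gamma}(m):=\int U_\infty m+e_{\theta,\gamma}(m)
$$
among probability densities. With $g:=e'_{\theta,\gamma}$, there is $\mu\in\R$ such that
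\begin{equation}\label{eq:effective}
U_\infty+g(m)\geq\mu\quad\mbox{a.e.}\,,\qquad\qquad U_\infty+g(m)=\mu\quad\mbox{a.e. on }\{m>0\}\,.
\end{equation}
If $d=2$, then $g(s)=2\gamma h(\theta/\gamma)s$ and the whole sequence converges.
\item{\it (c)}~{\bf [Collapse]} If $\theta=0$, every weak limit point of $\bm$ is concentrated on the set of minima of $U_\infty$. The same holds if $N$ is kept fixed while $\ve\to0$.
\item{\it (d)}~{\bf [Costs]} If $\ell=0$ and $\theta<\theta_c$, then $\limsup\,\max_i\lambda^i<\lambda_*$.
\end{description}
\end{thm}

\n Problem~\eqref{eq:effective} with $g(s)=\gamma s$ is the one solved by $m_*$. For $d\geq3$, Proposition~\ref{prop:h} shows that $g(s)=\gamma s$ up to the density $(\theta/(\gamma\tau_d))^{d/(d-2)}$, while $e_{\theta,\gamma}(s)\sim\kappa_d\theta s^{1+2/d}$ for large $s$. Part {\it (d)} says that, for the ergodic cost and below the threshold, \emph{every} player does strictly better than the mean field model predicts.

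\begin{rem}
Let $\ve\to0$ through $k\to0$ or through $r\to0$, with the other parameters fixed. Assume that $U_\infty$ has a unique minimum point $x_*$. For ground equilibria, Theorems~\ref{thm:fixed},~\ref{thm:all} and~\ref{thm:ground}{\it (c)} give
$$
\lim_{\ve\to0}\ \lim_{N\to\infty}\bm=m_*\,,\qquad\qquad\lim_{N\to\infty}\ \lim_{\ve\to0}\bm=\delta_{x_*}\,.
$$
So the limits do not commute, however small $\gamma>0$ is.
\end{rem}

For a quadratic confinement we can resolve the Dirac mass. Write $U(x)=(x-x_U)^TQ_U(x-x_U)+\min U$, and let $Q_\infty$ be the limit of the symmetric matrices $Q_U$.

\begin{thm}\label{thm:profile}
Assume {\bf (H1)}--{\bf (H2)}, with $V$ a quadratic polynomial. Consider ground equilibria along a singular sequence with $\theta=0$, and set $R:=(\ve N^{1/d})^{1/2}$. Then
$$
R^d\,\bm(x_U+Ry)\ \rightharpoonup\ \Big(\frac{d}{(d+2)\kappa_d}\Big)^{d/2}\big(\mu-y^TQ_\infty y\big)_+^{d/2}\,,
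$$
where $\mu$ is chosen so that the limit has mass one.
\end{thm}

\n The limit has the shape of the Thomas--Fermi density of a Fermi gas, and for $d=1$ it is a semicircle law. Our last result concerns all stable equilibria.

\begin{thm}\label{thm:stable}
Assume {\bf (H1)}--{\bf (H2)}.
\begin{description}
\item{\it (a)} Consider a singular sequence with $N(\ve^{\min\{d,2\}}+T)\to0$. Then there is no choice of stable equilibria for which $\bm\rightharpoonup m_*$, even along a subsequence.
\item{\it (b)} There is $C$ such that the symmetric equilibrium is stable whenever $NT\geq C$.
\end{description}
\end{thm}

\begin{rem}
Let $d\geq2$ and let $\ell$ stay away from zero, so that $\ve^2=2kT/\ell\leq CT$. Then $m_*$ is a limit of stable equilibria if $Nkr\to\infty$, and it is not if $Nkr\to0$. For vanishing noise with $N^{-1}\ll k\ll N^{-1/d}$, the symmetric equilibria are stable and converge to $m_*$, while the ground equilibria collapse.
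\end{rem}

\section{Technical proofs}\label{sec:proofs}

\n{\bf Proof of Proposition~\ref{prop:static}.} In this proof, constants other than $C_t$ may depend on the solution.

\smallskip
\n{\it Step 1: (i) implies (iii).} The drift $Ax-\nabla v^i/r$ equals $k\nabla w$, with $kw:=\frac12x^TAx-v^i/r$. It has linear growth, so the diffusion does not explode, and the probability solution $m^i$ of the KFP equation is an invariant measure (see~\cite[Chapters 4 and 5]{BKRS}). The diffusion is therefore recurrent, and its locally finite invariant measures are proportional. One of them is $e^wdx$. Hence
\begin{equation}\label{eq:hopf}
v^i=\frac r2\,x^TAx-kr\log m^i+\mathrm{const}\,.
\end{equation}
In particular $\nabla\log m^i$ has linear growth, so $m^i\in\cD$. For functions related by~\eqref{eq:hopf}, the KFP equation holds and
$$
-k\Delta v^i+\frac1{2r}|\nabla v^i|^2-(\nabla v^i)^TAx=\ve^2\frac{\Delta\psi_i}{\psi_i}-\frac r2|Ax|^2-kr\,\Tr A\,.
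$$
So the HJB equation holds for some $\lambda^i$ if and only if~\eqref{eq:EL} holds for some $\mu_i$.

\smallskip
\n{\it Step 2: (ii) implies (iii).} The minimal value is finite, so $\rho^im^i\in L^1$. Since $\rho^i\in L^1$, also $\rho^i\psi_i\in L^1$. We obtain~\eqref{eq:EL} by differentiating along $(\psi_i+s\vp)^2/\int(\psi_i+s\vp)^2$, with $\vp\in C_c^\infty$.

\smallskip
\n{\it Step 3: (iii) implies (i).} Let $\Lambda\geq\max\{1,\mu_i\}$. By Kato's inequality, $w:=\max\{\psi_i,1\}$ satisfies $-\ve^2\Delta w\leq\Lambda w$. The local bound for subsolutions~\cite[Theorem 8.17]{GT} gives
\begin{equation}\label{eq:moser}
\sup_{B(y,R)}m^i\leq C_t\Big(1+R^{-d}\int_{B(y,2R)}m^i\Big)\qquad\mbox{whenever }R\sqrt\Lambda\leq t\ve\,,
\end{equation}
with $C_t$ depending only on $t$ and $d$. So all the $m^j$ are bounded. It follows that $\psi_i\in W^{2,p}_{loc}$ for all finite $p$, and that $\Delta\psi_i\leq C(1+|x|^2)\psi_i$. By the strong maximum principle $\psi_i>0$, and by bootstrapping all the $\psi_j$ are smooth.

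For large $\beta$, the function $\phi:=e^{-\beta|x|^2}$ satisfies $\Delta\phi\geq C(1+|x|^2)\phi$ outside the unit ball. The maximum principle then bounds $\psi_i$ below by a positive multiple of $\phi$. Hence $|\log m^i|\leq C(1+|x|^2)$, and so $|\Delta\psi_i|\leq C(1+|x|^2)\psi_i$. The Harnack inequality and the interior gradient estimate, on balls of radius $1/(1+|x|)$, yield $|\nabla\log\psi_i|\leq C(1+|x|)$. Thus~\eqref{eq:hopf} defines an equilibrium.

\smallskip
\n{\it Step 4: (iii) implies (ii).} For $\vp\in C_c^\infty$,
$$
\int\ve^2|\nabla\vp|^2+(U+\gamma\rho^i+T\log m^i-\mu_i)\vp^2=\ve^2\int m^i\,|\nabla(\vp/\psi_i)|^2\geq0\,.
$$
The coefficient of $\vp^2$ is $O(1+|x|^2)$. By density, the left side is nonnegative for $\vp=\sqrt m$ with $m\in\cD$, and by~\eqref{eq:EL} it vanishes for $m=m^i$. Adding $T\int m\log(m/m^i)\geq0$ gives {\it (ii)}, with minimal value $\mu_i$. Integrating the HJB equation against $m^i$ gives~\eqref{eq:lambda}.

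\smallskip
\n{\it Step 5: the Nash property.} Under the feedback $\nabla v^i/r$, the function $\vatt_x|X^i_t|^2$ is a nonnegative solution of the Kolmogorov equation, and its integral against $m^i$ does not depend on $t$. By the parabolic Harnack inequality it is bounded in $t$ for each $x$. So this feedback is admissible.

For any admissible $\alpha^i$ and any $S>0$, Dynkin's formula and the HJB equation give
\begin{align*}
\vatt\int_0^Se^{-\ell t}\Big(\frac r2|\alpha^i|^2+V+\gamma\rho^i-\lambda^i\Big)dt
={}&v^i(x^i)-e^{-\ell S}\,\vatt\,v^i(X^i_S)\\
&+\vatt\int_0^Se^{-\ell t}\,\frac r2\Big|\alpha^i-\frac{\nabla v^i}r\Big|^2dt\,.
\end{align*}
Here $\vatt\,v^i(X^i_S)$ is bounded in $S$, and $\rho^i$ does not depend on $\alpha^i$. We conclude by letting $S\to\infty$, after dividing by $S$ if $\ell=0$.~~$\diamond$

\medskip

\n{\bf Proof of Proposition~\ref{prop:bounds}.} The Gaussian bound on the entropy and the Euclidean logarithmic Sobolev inequality read
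$$
-\frac d2\log\Big(\frac{2\pi e}d\int|x|^2m\Big)\leq\int m\log m\leq\frac d2\log\Big(\frac2{\pi de}\int|\nabla\sqrt m|^2\Big)\,.
$$
Together with {\bf (H2)} and $T\leq C\ve$, they imply~\eqref{eq:entropy}. In particular $\cC\geq\frac12\cC_0-C$. Along a minimizing sequence for $\cE$, the $\psi_i$ are thus bounded in $H^1$ with bounded second moments, and so are precompact in $L^2$. All the terms of $\cE$ are lower semicontinuous along such a sequence, so a minimizer exists.

Since $\int\rho^i=1$, a fixed competitor $\vp^2$ with $\vp\in C_c^\infty$ shows that $\mu_i\leq C$. This gives the first bound in~\eqref{eq:apriori}. The second is~\eqref{eq:moser} with $R=\ve$. Multiplying~\eqref{eq:EL} by $\psi_i$, we find
$$
\sigma_i=(\mu_i-U)m^i-Tm^i\log m^i+\frac{\ve^2}2\Delta m^i\,.
$$
We integrate against $\zeta$ and use $-m\log m\leq|x|^2m+e^{-|x|^2}$ to obtain~\eqref{eq:local}.~~$\diamond$

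\medskip

\n{\bf Proof of Theorem~\ref{thm:fixed}.} As above, $\cC(m)+\frac\gamma2\int m^2$ has a minimizer $m$ in $\cD$. It satisfies~\eqref{eq:EL} with $\rho^i=m$. By Proposition~\ref{prop:static}, $(m,\ldots,m)$ gives an equilibrium, so $m$ gives a solution of the mean field system.

Let $(m^i)$ be any equilibrium and put $\delta_i:=m^i-m$. We use $m$ as a competitor for $m^i$ in Proposition~\ref{prop:static}{\it (ii)}, and $m^i$ as a competitor for $m$. Adding the two inequalities gives $\int(\rho^i-m)\delta_i\leq0$. Summing over $i$, we get $\sum_{i\neq j}\int\delta_i\delta_j\leq0$. Hence, by~\eqref{eq:apriori},
$$
N^2\|\bm-m\|_{L^2}^2\leq\sum_i\|\delta_i\|_{L^2}^2\leq CN\ve^{-d}\,.
$$
Any other mean field solution gives an equilibrium for every $N$, so its density equals $m$. Finally, $m$ determines $v$ and $\lambda$ through~\eqref{eq:hopf} and~\eqref{eq:lambda}.~~$\diamond$

\medskip

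\n{\bf Proof of Proposition~\ref{prop:h}.} {\it Step 1: scaling and localization.} The map $u\mapsto s^{-1/2}u\big((b/s)^{1/d}\,\cdot\big)$ is a bijection from $b$--clusters of density $s$ to $1$--clusters of density $1$. It shows that, for every $b>0$,
\begin{equation}\label{eq:scaling}
e_{\theta,\gamma}(s)=\inf\Big\{\frac{\theta b^{2/d}K(u)+\gamma I(u)}{L^d}~;~L>0,\ u\mbox{ is a $b$--cluster of side $L$ and density $s$}\Big\}.
\end{equation}
Let $\vp\in C_c^\infty$ with $0\leq\vp\leq1$, and put $\vp_z:=\vp(\cdot-z)$. If $u$ is a $b$--cluster, so is $\vp_zu$. Since $\int\nabla(\vp^2)=0$ and $\vp^4\leq\vp^2$,
\begin{equation}\label{eq:slide}
\begin{gathered}
\int M(\vp_zu)\,dz=M(u)\int\vp^2\,,\qquad\int I(\vp_zu)\,dz\leq I(u)\int\vp^2\,,\\
\int K(\vp_zu)\,dz=K(u)\int\vp^2+M(u)\int|\nabla\vp|^2\,.
\end{gathered}
\end{equation}
As an infimum of nondecreasing affine functions, $h$ is concave and nondecreasing. Hence $h$ and $e_{\theta,\gamma}$ are continuous on $(0,\infty)$.

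\smallskip
\n{\it Step 2: upper bounds.} Dilating the competitors for $\kappa_d$ to the cube of volume $n$ gives $h(\tau)\leq\kappa_d\tau$.

Let $0\leq\phi\in C_c^\infty$ with $\int\phi^2=1$, and put $\phi_R:=R^{-d/2}\phi(\cdot/R)$. Suppose first that $\phi$ is supported in the unit cube. Taking $n$ copies of $\phi_R$ with $R^d=n\to\infty$, we get $h\leq\frac12\int\phi^4$. Therefore $h\leq\frac12$.

For general $\phi$, take the translates of $\phi_R$ by the points of $\Z^d$ in a large cube. The density of this cluster tends to $1$ as the cube grows. By Poisson summation,
$$
\sum_{z\in\Z^d}\int\phi_R^2\,\phi_R^2(\cdot-z)=\sum_{\xi\in\Z^d}\big|\widehat{\phi^2}(R\xi)\big|^2=1+O(R^{-3})\qquad\mbox{as }R\to\infty\,.
$$
The term $z=0$ does not occur in $I$. By~\eqref{eq:scaling} and continuity in $s$, we obtain
$$
h(\tau)\leq\frac12+\frac\tau{R^2}\int|\nabla\phi|^2-\frac1{2R^d}\int\phi^4+O(R^{-3})\,.
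$$
So $h(\tau)<\frac12$ for all $\tau$ if $d=1$, and for $\tau<G_2/2$ if $d=2$.

\smallskip
\n{\it Step 3: lower bounds.} Let $u$ be a competitor in~\eqref{eq:h}. By the Cauchy--Schwarz inequality, $I(u)\geq\frac12L^d-\frac12\sum_p\int u_p^4$. If $d=2$,~\eqref{eq:GN} then gives $h(\tau)\geq\frac12$ for $\tau\geq G_2/2$. If $d=1$, we use
$$
\frac12\int u_p^4\leq\frac12\|u_p'\|_{L^2}\|u_p\|_{L^2}^3\leq\tau\|u_p'\|^2_{L^2}+\frac1{16\tau}\|u_p\|_{L^2}^2
$$
to get $h(\tau)\geq\frac12-\frac1{16\tau}$. If $d\geq3$, put $x_p:=u_p^2$ and $y_p:=\min\{x_p,1\}$. Pointwise,
$$
\frac12\sum_{p\neq q}x_px_q\geq\frac12\Big(\sum_py_p\Big)^2-\frac12\sum_py_p^2\geq\sum_py_p-\frac12-\frac12\sum_py_p^2\geq\sum_px_p-\frac12-\sum_px_p^{1+2/d}.
$$
Integrating over the cube and using~\eqref{eq:GN}, we find $I(u)\geq\frac12L^d-G_dK(u)$.

In all dimensions, then, $h\to\frac12$ at infinity. By concavity and monotonicity, $h(\tau)\geq h(1)\min\{1,\tau\}$ and $h(1)>0$. This proves {\it (i)} and {\it (ii)}.

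\smallskip
\n{\it Step 4: proof of (iii).} By {\it (i)},
\begin{equation}\label{eq:coercive}
h(1)\min\{\gamma s^2,\theta s^{1+2/d}\}\leq e_{\theta,\gamma}(s)\leq\gamma s^2/2\,.
\end{equation}
Fix almost optimal clusters in~\eqref{eq:scaling} for two densities $s_1,s_2$. Divide a large cube into two slabs of volume fractions $t$ and $1-t$, and fill each slab with disjoint translates of the corresponding cluster. Letting the cube grow and using continuity in $s$, we see that $e_{\theta,\gamma}$ is convex.

A supporting line of $h$ gives a smooth function that touches $e_{\theta,\gamma}$ from above at any prescribed $s>0$. A convex function with this property is differentiable, and hence $C^1$. The behavior at $0$ and the monotonicity properties follow from~\eqref{eq:coercive} and~\eqref{eq:scaling}.

\smallskip
\n{\it Step 5: proof of (iv).} By concavity, $h(\tau)/\tau$ increases to some $\kappa\in(0,\kappa_d]$ as $\tau\downarrow0$. Put $\mu:=(1+2/d)\kappa_d$ and $P_\beta:=\mu M-K-\beta I$. As $\beta\to\infty$ there are $1$--clusters $u^\beta$ of density $1$ and side $L_\beta$ with $P_\beta(u^\beta)\geq(\mu-\kappa-o(1))L_\beta^d$. By juxtaposing copies we may assume that $L_\beta\to\infty$.

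Fix $\eta>0$ so small that $p_\eta:=(1-\eta)(\mu-\kappa)-\eta>0$. Choose $L$ and a cutoff $\vp$, supported in a cube of side $L$, with $\int\vp^2\geq(1-\eta)L^d$ and $\int|\nabla\vp|^2\leq\eta L^d$. By~\eqref{eq:slide},
$$
\int P_\beta(\vp_zu^\beta)\,dz\geq(p_\eta-o(1))L^dL_\beta^d\,.
$$
The integrand vanishes outside a cube of side $L_\beta+L$. So there are $1$--clusters $w^\beta$, supported in one fixed cube of side $L$, with $P_\beta(w^\beta)\geq(p_\eta-o(1))L^d$. By~\eqref{eq:scaling} and~\eqref{eq:coercive}, $M(w^\beta)$ is bounded, and hence so is $K(w^\beta)+\beta I(w^\beta)$.

Order the components of $w^\beta$ by decreasing mass. Those after the $n$--th form a $b$--cluster with $b=C/n$. By~\eqref{eq:scaling} and~\eqref{eq:coercive}, with $\theta=b^{-2/d}$ and $\gamma=\beta$, their total mass is at most $C(\beta^{-1/2}+n^{-2/(d+2)})$. Along a subsequence, the first $n$ components converge weakly in $H^1$ and strongly in $L^2$. The limit $w$ is a $1$--cluster with $I(w)=0$, and
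\begin{equation}\label{eq:limitcluster}
\mu M(w)-K(w)\geq p_\eta L^d-Cn^{-2/(d+2)}\,.
\end{equation}

Let $S_j$ be the sum of the $j$ smallest Rayleigh quotients of the nonzero components of $w$. By the definition of $\kappa_d$, we have $S_j\geq\kappa_dL^{-2}j^{1+2/d}$. Since each component has mass at most one, $K(w)$ is at least the value at $M(w)$ of the piecewise affine interpolation of $j\mapsto S_j$. By convexity, $K(w)\geq\kappa_dL^{-2}M(w)^{1+2/d}$. So the left side of~\eqref{eq:limitcluster} is at most
$$
L^d\max_{s\geq0}\,(\mu s-\kappa_ds^{1+2/d})=(\mu-\kappa_d)L^d\,.
$$
Letting $n\to\infty$ and then $\eta\to0$ gives $\kappa\geq\kappa_d$.~~$\diamond$

\medskip

The next proposition links the game to the packing problem. We allow $\gamma$ to vary, in view of Theorem~\ref{thm:profile}.

\begin{prop}\label{prop:gamma}
Let $N\to\infty$, $\ve\to0$ and $\ve^2N^{2/d}\to\theta\in(0,\infty]$.
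\begin{description}
\item{\it (a)} Let $(m^i)\in\cD^N$ be arbitrary, with $\bm\rightharpoonup m$. For all $\theta'\in(0,\theta)$ and $\gamma'\in(0,\infty)$,
$$
\liminf\,(\cK+\gamma'\cI)\geq\int e_{\theta',\gamma'}(m)\,,
$$
where the right side is $+\infty$ if $m$ is not absolutely continuous.
\item{\it (b)} Suppose that $\theta<\infty$, $T\leq C\ve$, $U\geq a|x|^2$, $U\to U_\infty$ locally uniformly, and $\gamma\to\gamma_\infty\in(0,\infty]$. Then $\min\cE\to\min\cF_{\theta,\gamma_\infty}$. The densities $\bm$ of minimizers of $\cE$ are tight, and their limit points minimize $\cF_{\theta,\gamma_\infty}$.
\end{description}
\end{prop}

\n{\bf Proof.} {\it Step 1: proof of (a).} The family $u:=(\psi_i/\sqrt N)$ is a $\frac1N$--cluster with $\ve^2K(u)=\cK$ and $I(u)\leq\cI$. Let $0\leq\vp\leq1$ be smooth, even and supported in the cube of side $L$ centered at $0$, with $\int\vp^2=tL^d$ and $t<1$. Put $\eta_L:=\vp^2/(tL^d)$. Then $\vp_zu$ has side $L$ and density $t(\eta_L*\bm)(z)$. We apply~\eqref{eq:scaling} to it, with $b=1/N$, and integrate in $z$. By~\eqref{eq:slide}, for large $N$,
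$$
\cK+\gamma'\cI+\frac{\ve^2}{L^d}\int|\nabla\vp|^2\geq\int e_{\theta',\gamma'}(t\,\eta_L*\bm)\,.
$$
By Fatou's lemma, $\liminf(\cK+\gamma'\cI)\geq\int e_{\theta',\gamma'}(t\,\eta_L*m)$. Now dilate $\vp$ so that $L\to0$ with $t$ fixed. If the lower limit is finite, superlinearity shows that $m$ is absolutely continuous. Then $\eta_L*m\to m$ a.e., and we conclude by Fatou's lemma and by letting $t\uparrow1$.

\smallskip
\n{\it Step 2: from clusters to players.} Let $u$ be a compactly supported $\frac1N$--cluster with $M(u)=1$ and $I(u)<\infty$. We claim that some element of $\cD^N$ satisfies
\begin{equation}\label{eq:round}
\cE_0\leq\ve^2K(u)+\frac{\gamma N}{N-1}I(u)+\int U\sum_pu_p^2\,.
\end{equation}
Discard the zero components and write $u_p^2=a_pn_p/N$, with $n_p\in\cD$, $a_p\in[0,1]$ and $\sum a_p=N$. The right side of~\eqref{eq:round} equals
$$
\frac1N\sum_pa_p\,\cC_0(n_p)+\frac\gamma{2N(N-1)}\sum_{p\neq q}a_pa_q\int n_pn_q\,.
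$$
If some weight is not an integer, then at least two are not, say $a_p$ and $a_q$. The expression is concave along $(a_p+t,a_q-t)$. So, without increasing it, we can move $t$ until one of the two weights reaches $0$ or $1$. After finitely many such moves, $N$ weights equal $1$ and the others vanish. This proves the claim. The argument is the pipage rounding of~\cite{AS}.

\smallskip
\n{\it Step 3: proof of (b).} Write $e:=e_{\theta,\gamma_\infty}$ and $\cF:=\cF_{\theta,\gamma_\infty}$. We first show that $\limsup\min\cE\leq\cF(m)$ for every probability density $m$. Concavity and monotonicity of $h$ give $e(ts)\leq t^3e(s)$ for $t\geq1$. So we may truncate and normalize $m$, and then average it over small cubes by Jensen's inequality. It is thus enough to treat $m=\sum_js_j1_{\Omega_j}$, with finitely many disjoint cubes $\Omega_j$ and $s_j>0$.

Fix $\eta>0$. For each $j$ choose a $1$--cluster of some side $L_j$ and density $s_j'\in(s_j,s_j+\eta)$ such that
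$$
\theta K+\gamma_\infty I\leq(e(s_j)+\eta)L_j^d\,.
$$
If $\gamma_\infty=\infty$, we take $I=0$ and omit that term; this is possible by the definition of $\kappa_d$. Compose the cluster with $x\mapsto N^{1/d}x$, and fill $\Omega_j$ with a maximal grid of translates. The union $u$ of all these functions is a $\frac1N$--cluster. Its density $\sum_pu_p^2$ converges weakly to $\sum_js_j'1_{\Omega_j}$, and
$$
\limsup\big(\ve^2K(u)+\gamma I(u)\big)\leq\sum_j(e(s_j)+\eta)|\Omega_j|\,.
$$
For large $N$ we have $M(u)>1$. We multiply $u$ by a constant to get $M(u)=1$, which lowers every term on the right of~\eqref{eq:round}. By~\eqref{eq:entropy}, $|\cE-\cE_0|\leq o(1)(1+\cE_0)$. Step~2 and the limit $\eta\to0$ now give the upper bound.

It follows that $\cE_0$ is bounded along minimizers, so $\bm$ is tight. If $m$ is a limit point, part {\it (a)} gives $\liminf\cE\geq\cF_{\theta',\gamma'}(m)$ along the corresponding subsequence, for all $\theta'<\theta$ and $\gamma'<\gamma_\infty$. By monotone convergence and Proposition~\ref{prop:h}{\it (iii)--(iv)}, $\liminf\cE\geq\cF(m)$. Together with the upper bound, this proves {\it (b)}.~~$\diamond$

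\medskip

\n{\bf Proof of Theorem~\ref{thm:all}.} {\it Step 1.} This step holds for every $\theta$ and for all equilibria. Passing to a subsequence, we assume that $\bm\rightharpoonup m$, that $\max_i\mu_i\to\hat\mu$, and that $\cK$, $\cI$ and $\int U\bm$ converge. We use a fixed competitor $\vp^2$, with $\vp\in C_c^\infty$ and $\int\vp^2=1$, in Proposition~\ref{prop:static}{\it (ii)}. Since $\rho^i\leq\frac N{N-1}\bm$, we get
\begin{equation}\label{eq:deviate}
\hat\mu\leq\int U_\infty\vp^2+\gamma\int\vp^2\,dm\,.
\end{equation}
This means that $\gamma m\geq(\hat\mu-U_\infty)_+$ as measures. Since $m$ has mass one,
\begin{equation}\label{eq:worst}
\hat\mu\leq\mu_*\,,\qquad\mbox{with equality only if }m=m_*\,.
\end{equation}
We also note that $U_\infty+\gamma m_*\geq\mu_*$, with equality on $\{m_*>0\}$. So every probability density $m$ satisfies
\begin{equation}\label{eq:VI}
\int U_\infty(m-m_*)\geq\gamma\int m_*(m_*-m)\,.
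\end{equation}

\smallskip
\n{\it Step 2.} By~\eqref{eq:entropy}, the average of the $\mu_i$ is $\cK+2\gamma\cI+\int U\bm+o(1)$. In~\eqref{eq:deviate} we let $\vp^2\to m_*$ uniformly, with supports in a fixed ball. This gives
\begin{equation}\label{eq:upper}
\lim\Big(\cK+2\gamma\cI+\int U\bm\Big)\leq\int U_\infty m_*+\gamma\int m_*\,dm\,.
\end{equation}
Choose $t<1$ and $\theta'<t\theta/2$, with $\theta'>\theta_c$ if $d\geq2$. Proposition~\ref{prop:gamma}{\it (a)}, with $t\ve^2/2$ in place of $\ve^2$, shows that $m$ is a density and that
\begin{equation}\label{eq:half}
\lim\,(t\cK+2\gamma\cI)\geq2\int e(m)\,,\qquad e:=e_{\theta',\gamma}\,.
\end{equation}
If $d=1$, then $\theta=\infty$, and we let $\theta'\to\infty$ to obtain~\eqref{eq:half} with $e(s)=\gamma s^2/2$. In all cases, $e$ is convex and equals $\gamma s^2/2$ on an interval $[0,s_1]$ with $s_1>\|m_*\|_\infty$.

Combining~\eqref{eq:VI},~\eqref{eq:upper},~\eqref{eq:half} and $\lim\int U\bm\geq\int U_\infty m$, we find
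$$
(1-t)\lim\cK+2\int\Big(e(m)-\gamma m_*m+\frac\gamma2m_*^2\Big)\leq0\,.
$$
The integrand is the difference between $e$ and its tangent at $m_*(x)$, evaluated at $m(x)$. It is positive unless $m(x)=m_*(x)$. Hence $m=m_*$ and $\cK\to0$.

\smallskip
\n{\it Step 3.} Now~\eqref{eq:upper} and~\eqref{eq:half} force $2\cI\to\int m_*^2$ and $\int U\bm\to\int U_\infty m_*$. By the second limit, $|x|^2$ is uniformly integrable with respect to $\bm$. Averaging~\eqref{eq:lambda} over $i$ gives $\frac1N\sum_i\lambda^i\to\lambda_*$.

Finally, $\int\bm^2=\frac{N-1}N\,2\cI+S$, where $S:=N^{-2}\sum_i\int(m^i)^2$. If $\theta=\infty$, then $S\leq C/(N\ve^d)\to0$ by~\eqref{eq:apriori}. Otherwise $d\geq2$, and~\eqref{eq:GN} gives
$$
\int(m^i)^2\leq G_d\|m^i\|_\infty^{1-2/d}\int|\nabla\psi_i|^2\,.
$$
Hence $S\leq C\cK/(N\ve^d)\to0$. In both cases the $L^2$ norms converge, so $\bm\to m_*$ strongly. The limits do not depend on the subsequence.~~$\diamond$

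\medskip

\n{\bf Proof of Theorem~\ref{thm:ground}.} {\it Step 1.} The first assertion of {\it (b)} is Proposition~\ref{prop:gamma}{\it (b)}. Condition~\eqref{eq:effective} is the optimality condition for $\cF_{\theta,\gamma}$. It is obtained by moving mass between bounded sets on which $m$ is bounded. If $d=2$, then $e_{\theta,\gamma}(s)=\gamma h(\theta/\gamma)s^2$ is strictly convex, so the minimizer is unique.

\smallskip
\n{\it Step 2.} For {\it (c)}, take a cube of side $\eta$ centered at a minimum point of $U_\infty$. Place in it $N$ disjoint translates of a bump of width comparable to $\eta N^{-1/d}$. Then $\cI=0$ and $\cK\leq C\ve^2N^{2/d}/\eta^2\to0$, whether $\theta=0$ or $N$ is fixed. Since $\eta$ is arbitrary,~\eqref{eq:entropy} gives $\limsup\int U\bm\leq\min U_\infty$ for ground equilibria. This proves {\it (c)}.

\smallskip
\n{\it Step 3.} We prove {\it (a)}. The function $m_*$ is continuous and compactly supported, so it takes all values in $[0,\|m_*\|_\infty]$. In particular it is not concentrated on the minima of $U_\infty$. The case $\theta=0$ thus follows from {\it (c)}, and the case $\theta=\infty$ from Theorem~\ref{thm:all}.

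Let $0<\theta<\infty$ and $e:=e_{\theta,\gamma}$. By Proposition~\ref{prop:h}{\it (ii)},
\begin{equation}\label{eq:iff}
\theta\geq\theta_c\qquad\Longleftrightarrow\qquad e(s)=\gamma s^2/2\quad\mbox{for all }s\in[0,\|m_*\|_\infty]\,.
\end{equation}
If these conditions hold, then~\eqref{eq:VI} and convexity give
$$
\cF_{\theta,\gamma}(m)-\cF_{\theta,\gamma}(m_*)\geq\int\Big(e(m)-\gamma m_*m+\frac\gamma2m_*^2\Big)\geq0\,.
$$
Equality requires $m\geq m_*$ a.e., and hence $m=m_*$. So $m_*$ is the only minimizer, and $\bm\rightharpoonup m_*$.

Conversely, suppose that $m_*$ is a limit point. By~\eqref{eq:effective} and continuity, $g(m_*)-\gamma m_*$ is constant on $\{m_*>0\}$. Thus $g(s)-\gamma s$ is constant on $(0,\|m_*\|_\infty]$. Since $g(0)=0$, the constant is zero, and~\eqref{eq:iff} gives $\theta\geq\theta_c$.

\smallskip
\n{\it Step 4.} If $\ell=0$, then $\lambda^i=\mu_i+kr\,\Tr A$ by~\eqref{eq:lambda}, and $\lambda_*=\mu_*$. Part {\it (d)} follows from {\it (a)} and~\eqref{eq:worst}.~~$\diamond$

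\medskip

\n{\bf Proof of Theorem~\ref{thm:profile}.} Set $\tilde m^i(y):=R^dm^i(x_U+Ry)$. Up to an additive constant, $\cE(m^1,\ldots,m^N)=R^2\tilde\cE(\tilde m^1,\ldots,\tilde m^N)$, where $\tilde\cE$ is the potential with data
$$
\tilde\ve=\frac\ve{R^2}=N^{-1/d}\,,\qquad\tilde T=\frac T{R^2}\leq C\tilde\ve\,,\qquad\tilde U(y)=y^TQ_Uy\,,\qquad\tilde\gamma=\frac\gamma{R^{d+2}}\to\infty\,.
$$
By {\bf (H2)}, $\tilde U\geq a|y|^2$. Proposition~\ref{prop:gamma}{\it (b)} applies with $\theta=1$ and $\gamma_\infty=\infty$. So the rescaled population density converges to the unique minimizer of $\int y^TQ_\infty y\,m+\kappa_dm^{1+2/d}$, which is the density in the statement.~~$\diamond$

\medskip

\n{\bf Proof of Theorem~\ref{thm:stable}.} We start with {\it (b)}. Let $m=m_{\ell,k,r}$. Since $\sqrt m$ is smooth and bounded, there are points along which it tends to its supremum and $\limsup\Delta\sqrt m\leq0$. Evaluating~\eqref{eq:EL} there gives $\|m\|_\infty\leq\max\{1,\mu_i/\gamma\}\leq C$. Since $\sum_{i\neq j}\chi_i\chi_j\geq-\sum_i\chi_i^2$, the form~\eqref{eq:second} is nonnegative when $(N-1)T\geq\gamma\|m\|_\infty$.

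For {\it (a)}, we suppose that stable equilibria satisfy $\bm\rightharpoonup m_*$, and we find a direction in which the second variation is negative. One player will redistribute his own mass while the whole population is displaced. Constants may now depend on the sequence, and $N$ is assumed large.

\smallskip
\n{\it Step 1: displacements.} For $\xi\in C_c^\infty(\R^d;\R^d)$ let $\Phi_t:=\mathrm{id}+t\xi$ and $J_t:=\det\D\Phi_t$. After pushing all the densities forward by $\Phi_t$, the value of $N\cE$ is
\begin{equation}\label{eq:transport}
\sum_j\int\ve^2\Big|\D\Phi_t^{-T}\Big(\nabla\psi_j-\frac{\psi_j}2\nabla\log J_t\Big)\Big|^2+\Big(U(\Phi_t)+T\log\frac{m^j}{J_t}+\frac{\gamma\rho^j}{2J_t}\Big)m^j\,.
\end{equation}
Its derivative at $t=0$ is
\begin{equation}\label{eq:virial}
\sum_j\int-2\ve^2(\nabla\psi_j)^T\D\xi\,\nabla\psi_j-\frac{\ve^2}2\nabla m^j\cdot\nabla\Div\xi+\Big(\nabla U\cdot\xi-\big(T+\tfrac\gamma2\rho^j\big)\Div\xi\Big)m^j\,.
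\end{equation}
These formulas do not use~\eqref{eq:EL}. At an equilibrium, the first derivative of $\cE$ vanishes along every variation, and so~\eqref{eq:virial} is zero. Take a fixed $\xi$ equal to $\nabla U_\infty$ on the support of $m_*$. By~\eqref{eq:apriori},
$$
0<\int m_*|\nabla U_\infty|^2\leq\frac CN\sum_j\int\sigma_j+o(1)\,.
$$
Since $\int\sigma_j\leq C$ for all $j$, there are $c_0,c_1>0$ such that at least $c_1N$ players satisfy $\int\sigma_j\geq c_0$.

\smallskip
\n{\it Step 2: convergence at small scales.} Along a subsequence, $\max_j\mu_j\to\hat\mu$. Averaging~\eqref{eq:local} over the players gives $\int\zeta(\hat\mu-U_\infty)m_*\geq0$ for all cutoffs $\zeta$. Hence $\hat\mu\geq\mu_*$.

The hypothesis implies $N\ve^d\to0$, so we can choose lengths $L$ with $\ve\ll L\ll N^{-1/d}$. Let $\eta:=L^{-d}\phi^2(\cdot/L)$, where $\phi$ is smooth, even and supported in the unit ball, with $\int\phi^2=1$. We use $\eta(\cdot-y)$ as a competitor for the player with the largest $\mu_j$. Uniformly for $y$ in the support of $m_*$,
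$$
\mu_*-o(1)\leq U_\infty(y)+\frac{\gamma N}{N-1}\,(\eta*\bm)(y)\,.
$$
So $\eta*\bm\geq m_*-o(1)$ on that support. Both functions are probability densities, and therefore
\begin{equation}\label{eq:L1}
\eta*\bm\to m_*\qquad\mbox{in }L^1(\R^d)\,.
\end{equation}

\smallskip
\n{\it Step 3: choice of a player.} Let $\nu:=\bm+\frac1N\sum_j\sigma_j$, which is bounded in $L^1$. For $\Gamma>0$ set
$$
G:=\Big\{y~;~\int_{B(y,R)}\nu\leq\Gamma R^d\ \mbox{ for all }R>0\Big\}\,,\qquad G':=\{x~;~\mathrm{dist}(x,G)\leq L\}\,.
$$
By the Hardy--Littlewood maximal inequality, $|\R^d\setminus G|\leq C/\Gamma$. By~\eqref{eq:L1},
$$
\int_{\R^d\setminus G'}\bm\leq\int_{\R^d\setminus G}\eta*\bm\leq\frac C\Gamma+o(1)\,.
$$
We fix $\Gamma$ so that the right side is less than $c_1/2$. Then fewer than $c_1N$ players have more than half of their mass outside $G'$. By Step~1 there is a player $i$ with
$$
\int\sigma_i\geq c_0\,,\qquad\qquad\int_{G'}m^i\geq\frac12\,.
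$$

\smallskip
\n{\it Step 4: choice of a ball.} Fix $\delta\in(0,1/4)$, independent of $N$, with $\delta|\mu_i|\leq c_0/4$. Choose $w>0$ and $x_0$ such that
$$
\int_{B(x_0,w)}m^i=\max_x\int_{B(x,w)}m^i=1-\delta\,.
$$
The bound on second moments gives $w\leq C$. The ball $B(x_0,w)$ meets $G'$, so
$$
\frac1{2N}\leq\int_{B(x_0,3w)}\nu\leq\Gamma(4w+L)^d\,.
$$
Since $\ve\ll L\ll N^{-1/d}$, we conclude that
\begin{equation}\label{eq:w}
C^{-1}N^{-1/d}\leq w\leq C\,,\qquad\frac\ve w\to0\,,\qquad\int_{B(x_0,3w)}\nu\leq Cw^d\,.
\end{equation}
We apply~\eqref{eq:local} with $\zeta=0$ on $B(x_0,w)$ and $\zeta=1$ outside $B(x_0,2w)$. It shows that the integral of $\sigma_i$ outside $B(x_0,2w)$ is at most $c_0/4+o(1)$. Covering $B(x_0,2w)$ by a bounded number of balls of radius $w/8$, we find $z\in B(x_0,2w)$ and a constant $c_2>0$ with
\begin{equation}\label{eq:c2}
\int_{B(z,w/8)}\sigma_i\geq c_2\,.
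\end{equation}

\smallskip
\n{\it Step 5: use of stability.} Let $f$ be a smooth function and $\xi$ a smooth vector field, both supported in $B(z,w/4)$, with
\begin{equation}\label{eq:test}
|f|+w|\nabla f|+w^{-1}|\xi|+|\D\xi|+w|\D^2\xi|\leq C\,.
\end{equation}
Let $0\leq\zeta\leq1$ be smooth, vanish on $B(z,w/4)$ and equal $1$ outside $B(z,w/2)$, with $|\nabla\zeta|\leq C/w$. By the choice of $w$, we have $\int\zeta m^i\geq\delta$. So there is a bounded number $b$ such that $\chi:=f-b\zeta$ satisfies $\int\chi m^i=0$.

Replace $m^i$ by $(1+s\chi)m^i$, leave the other densities unchanged, and then push all of them forward by $\Phi_t$. Call $F(s,t)$ the resulting value of $N\cE$. The new densities have the form $(1+\chi_j(s,t))m^j$, where $(\chi_j(s,t))_j$ is a variation that depends smoothly on $(s,t)$ and vanishes at the origin. Since the first variation of $\cE$ is zero, the Hessian of $F$ at the origin is the form $\cS$ evaluated on the tangent vectors. Stability gives
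$$
F_{st}^2\leq F_{ss}F_{tt}\qquad\mbox{at }(0,0)\,.
$$

By~\eqref{eq:second}, $F_{ss}\leq C(\ve^2w^{-2}+T)$. There is no interaction term here, because only one density varies. Differentiating~\eqref{eq:transport} twice, and using~\eqref{eq:w} and~\eqref{eq:test}, we get
$$
F_{tt}\leq C\sum_j\int|\D\xi|^2(\sigma_j+Tm^j)+\big(\ve^2|\D^2\xi|^2+|\xi|^2\big)m^j\leq CN\int_{B(x_0,3w)}\nu\leq CNw^d\,.
$$
Therefore $F_{st}^2\leq CN(\ve^2w^{d-2}+T)$. By~\eqref{eq:w}, $N\ve^2w^{d-2}$ is at most $CN\ve^2$ if $d\geq2$, and at most $CN^2\ve^2$ if $d=1$. Hence $F_{st}\to0$.

We compute $F_{st}$ by differentiating~\eqref{eq:virial} in $s$. On the support of $\xi$ we have $\chi=f$. Since $\ve\|\nabla\psi_i\|_{L^2}\leq C$, the terms containing $\nabla f$ or $\D^2\xi$ are $O(\ve/w)$. Thus $F_{st}=-\mathcal B(f,\xi)+O(T+\ve/w)$, where
$$
\mathcal B(f,\xi):=\int f\Big(2\ve^2(\nabla\psi_i)^T\D\xi\,\nabla\psi_i+\gamma\rho^im^i\,\Div\xi-m^i\nabla U\cdot\xi\Big)\,.
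$$
We have shown that $\mathcal B(f,\xi)\to0$ for all pairs satisfying~\eqref{eq:test}.

\smallskip
\n{\it Step 6: conclusion.} Let $\vp$ be a standard cutoff, equal to $1$ on $B(z,w/8)$ and supported in $B(z,w/4)$. Let $\mathbf e_p$ be the coordinate vectors and $y_p:=(x-z)\cdot\mathbf e_p$. The pairs $(\vp,\vp y_p\mathbf e_p)$ and $(\vp y_p/w,w\vp\mathbf e_p)$ both satisfy~\eqref{eq:test}. In the difference of the two values of $\mathcal B$, the terms with $\nabla\vp$ and with $\nabla U$ cancel:
$$
\mathcal B(\vp,\vp y_p\mathbf e_p)-\mathcal B(\vp y_p/w,w\vp\mathbf e_p)=\int\vp^2\big(2\ve^2(\partial_p\psi_i)^2+\gamma\rho^im^i\big)\,.
$$
Summing over $p$ gives $\int\vp^2\sigma_i\to0$, which contradicts~\eqref{eq:c2}.~~$\diamond$

\section{Extensions and open problems}\label{sec:conclusion}

\subsection{Nonlinear local couplings}

If $\gamma\rho^i$ is replaced by $G(\rho^i)$, the $N$--person game has in general no potential. The condition $\theta=\infty$ remains sufficient for convergence. We assume the following.
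\begin{description}
\item{\bf (H3)} $G\colon[0,\infty)\to[0,\infty)$ is a smooth increasing bijection, and $G(2s)\leq C(1+G(s))$.
\end{description}
Let $m_G:=G^{-1}\big((\mu_G-U_\infty)_+\big)$, with $\mu_G$ chosen so that $\int m_G=1$.

\begin{thm}\label{thm:nonlinear}
Assume {\bf (H1)}--{\bf (H3)}, and replace $\gamma\rho^i$ by $G(\rho^i)$ in~\eqref{eq:nash}. Along a singular sequence with $\theta=\infty$, every choice of equilibria satisfies $\bm\to m_G$ in $L^1(\R^d)$.
\end{thm}

\n{\bf Proof.} Steps 1, 3 and 4 in the proof of Proposition~\ref{prop:static} are unchanged. So~\eqref{eq:moser} holds, and $m^i$ minimizes $\cC(m)+\int G(\rho^i)m$, with value $\mu_i$.

Let $\Lambda:=\max\{1,\max_i\mu_i\}$ and $R:=t\ve/\sqrt\Lambda$, with $t$ fixed. By averaging, there is $y$ in the unit ball with $\int_{B(y,2R)}\bm\leq CR^d$. Summing~\eqref{eq:moser} over the players gives $\rho^i\leq C_t'$ on $B(y,R)$. Using a bump of width $R$ as a competitor, we find
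$$
\mu_i\leq C\Lambda/t^2+C\log\Lambda+C+G(C_t')\,,
$$
with $C$ independent of $t\geq1$. Taking $t$ large gives $\Lambda\leq C$. Hence~\eqref{eq:apriori} holds, with $G(\rho^i)$ in place of $\gamma\rho^i$, and $\omega:=\max_i\|m^i\|_\infty/N\to0$.

Put $p:=(\bm-\omega)_+$ and $p':=\frac N{N-1}(p+\omega)$. Then $p\leq\rho^i\leq p'$ for all $i$, and $\bm-p\to0$ in $L^1$ by tightness. Since $\int G(p)p\leq C$, the functions $G(p)$ are uniformly integrable on bounded sets. By {\bf (H3)}, so are the functions $G(p')$. Vitali's theorem gives $G(p')-G(p)\to0$ in $L^1_{loc}$.

We now use a fixed competitor $\vp^2$ and average over $i$. This gives
$$
\int(U_\infty+G(p))\,p\leq\int(U_\infty+G(p))\,\vp^2+o(1)\,.
$$
Since $G(p)$ is bounded in $L^1_{loc}$, we may replace $\vp^2$ by $m_G$. As in~\eqref{eq:VI}, we have $\int(U_\infty+G(m_G))(p-m_G)\geq-o(1)$. Subtracting,
$$
\int\big(G(p)-G(m_G)\big)(p-m_G)\to0\,.
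$$
So $p\to m_G$ locally in measure. Since $\int p\to1$, the convergence holds in $L^1$.~~$\diamond$

\subsection{Open problems}

For $d\geq2$ we have located the threshold for the convergence of \emph{all} equilibria only up to a factor of two. We do not know whether equilibria other than the ground ones can fail to converge when $\theta_c\leq\theta\leq2\theta_c$. We also do not know the value of $\tau_d$ for $d\geq3$.

Theorem~\ref{thm:stable} excludes the limit $m_*$, but it does not identify the limits of general stable equilibria. Our singular limits concern densities and costs, and the behavior of the individual value functions is left open. Drift matrices which are not symmetric would need another approach, since~\eqref{eq:hopf} is then lost.

\subsection{Comparison with previous works}\label{sec:compare}

In the games of~\cite{Bardi,BP,Priuli}, a player influences the strategies of the others only through his mean position. This influence is of order $1/N$, however concentrated his distribution is. With a local coupling it can be as large as $\|m^i\|_\infty/N$, which is why $N\ve^d$ appears. The non--convergence found by Cardaliaguet and Rainer~\cite{CR} has a different origin. It relies on strategies with memory which punish deviations, whereas our players do not observe each other.

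For $N=2$ and $\ell=0$, system~\eqref{eq:EL} is the variational two--population system of Cirant and Verzini~\cite{CV}, with a confining potential in place of a bounded domain. They prove that minimizers segregate as the noise vanishes, in dimension at most three, and they mention three or more populations as a subject for further study. Related models are studied in~\cite{AcBC}. For a fixed number of components, the link between strong competition and optimal partitions is well known~\cite{CLLL,CL,NTTV}, and the case of fixed $N$ in Theorem~\ref{thm:ground}{\it (c)} is an elementary instance of it. Special segregated solutions of Schr\"odinger systems with many components are constructed in~\cite{CP}. In the physics literature, self--trapping and crystallization of impurities in a condensate are described in~\cite{CT,RR}. To our knowledge, the joint limit in the number of players, with its thresholds and its effective coupling, has not been determined before.

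The sliding localization~\eqref{eq:slide} and the passage from a bulk energy to a local functional are standard tools in many--body quantum mechanics; see~\cite{CLY,LLS}. The lower bound in~\eqref{eq:coercive} is an analogue of the Lieb--Thirring bounds for repulsive bosons in~\cite{LPS}.

\end{document}
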